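# Dominant products and the $L_p$-spectral radius for large $p$, with applications to regularity of wavelets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a family of matrices has several dominant products, the invariant polytope algorithm of Guglielmi and Protasov needs a balancing vector, which is found from a linear program. We show that this program also governs the $L_p$-spectral radius as $p\to\infty$.

For any finite family with positive joint spectral radius, the upper bound given by the $L_p$-radius converges exponentially fast if and only if the family has dominant products. If the family is irreducible and these products have unique simple leading eigenvalues, the relative error is either zero or asymptotic to $K\gamma^p/p$. Here $-\ln\gamma$ is the value of the balancing program with diagonal constraints added, and $K$ is the Perron root of an explicit rational matrix. In the second case every limit point of the normalized $L_p$-invariant convex bodies is an optimally balanced invariant polytope. We give a sufficient condition for the limit to exist, and five $4\times4$ matrices for which neither the bodies nor the equilibrium states converge. As an application we obtain the asymptotics of the $L_p$-regularity of those Daubechies wavelets for which the algorithm terminates.

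## 1. Introduction

The $L_p$-spectral radius was introduced by Jia [J] and Wang [W] in the study of refinement equations. It measures the smoothness of wavelets in $L_p$ and the growth of moments of random matrix products.

Throughout, $\mathcal A=\{A_1,\dots,A_m\}$, $m\ge2$, is an indexed family of real $d\times d$ matrices. For a word $w=b_1\dots b_n$ in the alphabet $\{1,\dots,m\}$ we write $|w|=n$ and $A_w=A_{b_n}\cdots A_{b_1}$.

**Definition 1.** The *$L_p$-spectral radius*, $p\ge 1$, and the *joint spectral radius* of $\mathcal A$ are
$$
\rho_p=\lim_{n\to\infty}\Big(m^{-n}\sum_{|w|=n}\|A_w\|^p\Big)^{1/(np)},\qquad
\rho=\rho_\infty=\lim_{n\to\infty}\max_{|w|=n}\|A_w\|^{1/n}.
$$

We assume $\rho>0$. Since $\rho\le m^{1/p}\rho_p\le m^{1/p}\rho$, we may write
$$
m^{1/p}\rho_p=\rho\,e^{\Delta(p)/p},\qquad 0\le\Delta(p)\le\ln m. \tag{1}
$$
For even $p$, the number $m\rho_p^p$ is the spectral radius of $A_1^{\otimes p}+\dots+A_m^{\otimes p}$. Thus (1) is a computable upper bound for $\rho$, known as the Kronecker lifting bound [P97, BN]. Its guaranteed relative error has order $1/p$, and orthogonal matrices show that this cannot be improved in general.

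The invariant polytope algorithm [GP13] is a different, geometric method, which finds $\rho$ exactly. It requires a *dominant* product, whose spectral radius is separated by a gap from those of the other products. Guglielmi and Protasov [GP16] extended it to several dominant products. The leading eigenvectors then have to be scaled by a *balancing vector*, which they choose by linear programming.

In [GP16] this linear program is a device for making the algorithm stop. We ask whether its optimal value and its solutions say anything about the matrices themselves. The answer is that they describe the $L_p$-theory of the family for large $p$.

1. The function $\Delta(p)$ decays exponentially if and only if $\mathcal A$ has dominant products (Theorem 1). So one condition underlies both the termination of the geometric method and the fast convergence of the algebraic one.
2. Suppose that $\mathcal A$ is irreducible, that it has dominant products with unique simple leading eigenvalues, and that $\Delta\not\equiv0$. Then $\Delta(p)\sim K\gamma^p$ with explicit constants, and $-\ln\gamma$ is the value of the balancing program with diagonal constraints added (Theorem 2).
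3. Under the same assumptions, the $L_p$-invariant bodies accumulate only at invariant polytopes whose balancing vectors solve that program. They converge under a combinatorial condition (Theorem 3), but not always (Theorem 4).

The closest earlier results concern scalar potentials in thermodynamic formalism, where $\Delta$ corresponds to the pressure at low temperature. Leplaideur and Mengue [LM] consider a Lipschitz potential whose Aubry set is a subshift of finite type. They prove that the pressure approaches its asymptote at an exponential rate given by a max-plus eigenvalue. The idea of reading this rate from the limit of an eigenfunction equation comes from their work and from [BLL]. Kucherenko and Quas [KQ] study the possible rates for Hölder potentials. For a finite nonnegative matrix depending on a parameter, the constant in front of the exponential was found in [ABG].

These results do not cover general matrix products. The function $\ln\|A_w\|$ is only subadditive, and we assume neither an invariant cone nor invertibility. To our knowledge, the criterion in Theorem 1 and the asymptotics in Theorem 2 are new.

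## 2. Statement of the problem

We normalize the family so that $\rho=1$, which does not change $\Delta$. Then
$$
\Delta(p)=\lim_{n\to\infty}\frac1n\ln\sum_{|w|=n}\|A_w\|^p .
$$
A word is *simple* if it is not a power of a shorter word. The prefix of length $n$ of an infinite word $\omega$ is denoted by $\omega[n]$. We write $\rho(B)$ for the spectral radius of a matrix $B$, and $\operatorname{absco}$ for the symmetrized convex hull. A family is *irreducible* if its matrices share no nontrivial invariant subspace.

**Definition 2** [GP16]. Let $\pi_1,\dots,\pi_r$, $r\geq 1$, be simple words of lengths $n_1,\dots,n_r$, no two of which are cyclic permutations of each other. The products $\Pi_i=A_{\pi_i}$ are *dominant* if $\rho(\Pi_i)=1$ for all $i$, and there is $\theta<1$ such that $\rho(A_w)\le\theta$ for every nonempty word $w$ that is not a power of a cyclic permutation of some $\pi_i$.

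**Assumption 1.** The family is irreducible and has dominant products $\Pi_1,\dots,\Pi_r$. Each $\Pi_i$ has exactly one eigenvalue of modulus one, and this eigenvalue is simple.

This assumption is in force only where we say so. Under it, choose vectors with $\Pi_iv_i=\pm v_i$, $\Pi_i^*v_i^*=\pm v_i^*$ and $(v_i^*,v_i)=1$, and put
$$
q_{ij}=\sup_w|(v_j^*,A_wv_i)|,\qquad i\ne j. \tag{2}
$$
A positive vector $\alpha=(\alpha_1,\dots,\alpha_r)$ is *admissible* if $\alpha_iq_{ij}<\alpha_j$ for all $i\ne j$. The algorithm applies the matrices repeatedly to the vectors $\alpha_iv_i$. It discards the images that fall in the interior of the symmetrized convex hull of the points already kept. If it stops, its output is the invariant polytope
$$
P_\alpha=\operatorname{absco}\{\alpha_iA_wv_i:\ 1\le i\le r,\ w\text{ a word}\}.
$$

**Theorem A** [GP16]. *Under Assumption 1, admissible vectors exist, and the algorithm terminates exactly for those $\alpha$ that are admissible. Conversely, if the algorithm terminates for an irreducible family, then its initial products satisfy Assumption 1.*

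The choice proposed in [GP16] is $\alpha_i=e^{y_i}$, where
$$
y_0\to\max,\qquad y_i-y_j\le-y_0-\ln q_{ij}\quad(i\ne j). \tag{3}
$$
Constraints with $q_{ij}=0$ are omitted.

**Example 1** [GP16]. Let
$$
A_1=\begin{pmatrix}1&-1/8\\0&1/2\end{pmatrix},\qquad A_2=\begin{pmatrix}1/2&0\\1&1\end{pmatrix}.
$$
Both matrices are dominant, with $v_1=(1,0)^T$ and $v_2=(0,1)^T$. For every $t\in(2,4)$, the algorithm with $\alpha=(1,t)$ returns the rhombus $\operatorname{absco}\{v_1,tv_2\}$. So there is a continuum of possible outputs.

The $L_p$-radius has invariant bodies of its own [P97]. We call a norm $f_p$ on $\mathbb R^d$ an *$L_p$-norm of $\mathcal A$* if
$$
\sum_{b=1}^m f_p(A_bx)^p=e^{\Delta(p)}f_p(x)^p,\qquad x\in\mathbb R^d. \tag{4}
$$
We always normalize it by $\max_{|x|=1}f_p(x)=1$, where $|x|$ is the Euclidean norm. An *$L_p$-invariant body* $M_p$ is a convex body whose support function is an $L_p$-norm of the adjoint family $\mathcal A^*$. The Firey $p$-sum of the sets $A_bM_p$ is then homothetic to $M_p$. We do not need uniqueness of $f_p$ or $M_p$: our statements hold for every choice.

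The problem is to find how fast $\Delta(p)$ decays, and which of the polytopes $P_\alpha$, if any, the bodies $M_p$ approach.

## 3. Asymptotics of the $L_p$-radius. The main results

### 3.1. Notation and auxiliary facts

In this subsection $\mathcal A$ is irreducible. A *Barabanov norm* is a norm $f$ such that $\max_bf(A_bx)=f(x)$ for all $x$. From any starting point one can follow an infinite word along which such a norm stays constant.

The first lemma is essentially contained in [P97]. We include a proof because uniformity in $p$ is needed.

**Lemma 1.** *An $L_p$-norm exists for every $p\ge1$. There is $c>0$, independent of $p$, such that $c|x|\le f_p(x)\le|x|$ for all $L_p$-norms. Every sequence of $L_p$-norms with $p\to\infty$ has a subsequence converging uniformly on the unit sphere to a Barabanov norm.*

**Proof.** Consider the seminorms $g$ such that $\max_{|x|=1}g(x)=1$ and $g(A_bx)\le m\,g(x)$ for all $b$ and $x$. They form a compact set. The kernel of each is a proper invariant subspace, so each is a norm. By compactness, they all satisfy $g(x)\ge c|x|$ with the same $c>0$. Every normalized seminorm satisfying (4) belongs to this set. Taking $p$-th roots in (4) shows that the limits as $p\to\infty$ are Barabanov norms.

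For existence, take $0<z<e^{-\Delta(p)}$ and define a norm by $g_z(x)^p=\sum_wz^{|w|}|A_wx|^p$. Then
$$
g_z(x)^p=|x|^p+z\sum_bg_z(A_bx)^p .
$$
By submultiplicativity, $\sum_{|w|=n}\|A_w\|^p\ge e^{n\Delta(p)}$ in any operator norm. Hence $\max_{|x|=1}g_z(x)\to\infty$ as $z\uparrow e^{-\Delta(p)}$. Any limit point of the normalized norms $g_z$ satisfies (4). $\square$

From now on $\|\cdot\|$ is a fixed Barabanov norm, so that $\|A_w\|\le1$ for all $w$.

A finite set $\mathcal C$ of words is a *cut* if every infinite word has exactly one prefix in $\mathcal C$. Repeated use of (4) gives, for every cut,
$$
f_p(x)^p=\sum_{w\in\mathcal C}e^{-|w|\Delta(p)}f_p(A_wx)^p. \tag{5}
$$

The next lemma is the recurrence argument used in [GP13, GP16].

**Lemma 2.** *For each $\theta<1$ there is $k_0$ with the following property. If $w=w_1\dots w_{k_0}$ and $\|A_w\|>\frac12$, then $\rho(A_{w_i\dots w_j})>\theta$ for some $i\le j$.*

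**Proof.** By compactness and continuity of the spectral radius, there is $\varepsilon>0$ such that the conditions $\|B\|\le1$, $\frac12\le\|x\|\le1$, $\|Bx-x\|<\varepsilon$ imply $\rho(B)>\theta$. Choose $k_0$ so that among any $k_0+1$ points of the unit ball two are less than $\varepsilon$ apart. Apply this to the points $A_{w_1\dots w_j}x$, $0\le j\le k_0$, where $\|x\|=1$ and $\|A_wx\|>\frac12$. $\square$

There are products of norm one of every length. Hence Lemma 2 gives simple words with $\rho(A_w)$ arbitrarily close to one. It follows that an irreducible family has dominant products if and only if
$$
\text{for some }\theta<1,\text{ only finitely many simple words satisfy }\rho(A_w)>\theta. \tag{D}
$$

**Lemma 3.** *Let $\Pi_1,\dots,\Pi_r$ be dominant.*

*(a) If $\|A_{\omega[n]}\|$ does not tend to zero, then $\omega=w\pi_j^\infty$ for some $w$ and $j$.*

*(b) $\Delta(p)=O(\lambda^p)$ for some $\lambda<1$.*

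**Proof.** Call a word *regular* if it is a subword of a power of some $\pi_i$. There are at most $\bar n=n_1+\dots+n_r$ regular words of each length. Remove from a word $w$ its shortest irregular prefix, and repeat as long as possible. This gives $w=w_1\dots w_kw'$, where $w'$ is regular and each $w_j$ is an irregular word formed by a regular word and one more letter.

A product whose word contains an irregular subword has spectral radius at most $\theta$. So Lemma 2 yields
$$
\|A_w\|\le2^{-\lfloor k/k_0\rfloor}.
$$
In (a), the number $k$ therefore stays bounded along $\omega$. All prefixes of some tail of $\omega$ are then regular, which proves (a).

At most $\binom nk\bar n(\bar nm)^k$ words of length $n$ have a given $k$. Hence
$$
\sum_{|w|=n}\|A_w\|^p\le2^p\,\bar n\,\big(1+\bar nm\,2^{-p/k_0}\big)^n,
$$
and $\Delta(p)\le\bar nm\,2^{-p/k_0}$. $\square$

We still allow the dominant products to have several leading eigenvalues. Let $E_i$ be the spectral projector of $\Pi_i$ corresponding to its eigenvalues of modulus one, and let $L_i\subset\mathbb R^d$ be its range. The powers of $\Pi_i$ are bounded, so these eigenvalues are semisimple. Consequently, the closure $G_i$ of the powers of $\Pi_i|_{L_i}$ is a compact group, and $E_i$ is a limit of powers of $\Pi_i$.

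An *exit from $\pi_i$* is a proper, possibly empty, prefix of $\pi_i$ followed by a letter different from the next letter of $\pi_i$. Let $\mathcal X_i$ be the set of exits. Together with $\pi_i$ it forms a cut.

**Lemma 4.** *Let $\Pi_1,\dots,\Pi_r$ be dominant. Then the limit $\gamma=\lim_{p\to\infty}\Delta(p)^{1/p}$ exists and is less than one. Every limit point $f$ of the norms $f_p$ as $p\to\infty$ satisfies*
$$
\gamma f(x)=\sup_{t\ge0,\ u\in\mathcal X_i}f(A_u\Pi_i^tx),\qquad x\in L_i, \tag{6}
$$
$$
f(y)=\sup_{j,\,w}f(E_jA_wy),\qquad y\in\mathbb R^d. \tag{7}
$$

**Proof.** The operators $E_jA_w$ do not increase $f$. For $y\ne0$, take an infinite word along which $f$ keeps the value $f(y)$. By Lemma 3(a) it has the form $w\pi_j^\infty$, and then $f(E_jA_wy)=f(y)$. This proves (7).

Let $0\ne x\in L_i$. Apply (5) with the cut $\{\pi_i\}\cup\mathcal X_i$ at the point $gx$, and integrate over $g\in G_i$ with respect to Haar measure:
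$$
\big(1-e^{-n_i\Delta}\big)\int_{G_i}f_p(gx)^p\,dg=\sum_{u\in\mathcal X_i}e^{-|u|\Delta}\int_{G_i}f_p(A_ugx)^p\,dg .
$$
Neither $g$ nor $g^{-1}$ increases $f$, so $f(gx)=f(x)$. Take $p$-th roots along a sequence on which $f_p\to f$. The roots of the integrals tend to the corresponding maxima over $G_i$. Hence $\Delta(p)^{1/p}$ tends, along this sequence, to a number $\gamma_f$ that satisfies (6) for all $i$ and $x$.

It remains to show that $\gamma_f$ does not depend on $f$. Let $W_i$ be the set of words that are not prefixes of $\pi_i^\infty$. By (6) and (7),
$$
\gamma_ff(x)=\sup_{j,\ w\in W_i}f(E_jA_wx),\qquad x\in L_i .
$$
Since $E_jA_wx\in L_j$, this identity can be iterated:
$$
\gamma_f^kf(x)=\sup f(E_{j_k}A_{w_k}\cdots E_{j_1}A_{w_1}x),\qquad w_1\in W_i,\quad w_{s+1}\in W_{j_s}.
$$
The vectors on the right do not depend on $f$, and all norms are equivalent. Taking $k$-th roots and letting $k\to\infty$ shows that all $\gamma_f$ coincide. Thus the limit $\gamma$ exists, and $\gamma<1$ by Lemma 3(b). $\square$

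For simple leading eigenvalues, (7) is the known description of Barabanov norms by dominant products; see [P22].

### 3.2. Criterion of exponential convergence

**Theorem 1.** *For every finite family $\mathcal A$ with $\rho>0$, the limit*
$$
\gamma=\lim_{p\to\infty}\Delta(p)^{1/p}
$$
*exists. If $\mathcal A$ has dominant products, then $\gamma<1$. Otherwise $\gamma=1$.*

The proof is given in the Appendix. No irreducibility and no condition on the leading eigenvalues are needed here.

**Remark 1.** Thus the Kronecker lifting bound converges exponentially fast exactly for the families with dominant products. For a fixed family of this kind, relative accuracy $\varepsilon$ is reached with $p=O(\ln\frac1\varepsilon)$, while (1) guarantees only $p=O(1/\varepsilon)$. The sum-of-squares bound of degree $p$ lies between $\rho$ and the Kronecker bound [PJ], so for these families it also converges at least exponentially fast.

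**Remark 2.** Uniqueness of the spectrum maximizing product is not enough. Let $A_1$ rotate the plane by an angle $a\notin\pi\mathbb Q$. Let $A_2$ be an orthogonal projection onto a line followed by a rotation by an angle $b\notin a\mathbb Z+\pi\mathbb Z$. Only the powers of $A_1$ have spectral radius one. However, $\sup_k\rho(A_1^kA_2)=\sup_k|\cos(b+ka)|=1$, so $\gamma=1$.

### 3.3. The exact asymptotics

Let Assumption 1 hold. We extend the numbers (2) to the diagonal and assign multiplicities to them.

**Definition 3.** A *transition from $i$ to $j$* is an infinite word $\tau=w\pi_j^\infty$ that does not begin with $\pi_i$. Its *weight* is $q(\tau)=|(v_j^*,A_wv_i)|$. We denote by $q_{ij}$ the supremum of these weights, and by $\nu_{ij}$ the number of transitions from $i$ to $j$ of weight $q_{ij}$.

Since $\pi_j$ is simple, $\tau$ determines $w$ up to final copies of $\pi_j$, so the weight is well defined. Initial copies of $\pi_i$ do not affect the modulus of the scalar product in (2). Hence for $i\ne j$ the two definitions of $q_{ij}$ agree. The new number $q_{ii}$ is the weight of the best way to leave $\pi_i$ and return to it.

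Consider the complete directed graph on $\{1,\dots,r\}$, with loops. The *mean* of a cycle $(i_1,\dots,i_k)$, $k\ge1$, is $(q_{i_1i_2}\cdots q_{i_ki_1})^{1/k}$. The edges of the cycles with the largest mean are called *critical*, and they form the *critical graph*. Define an $r\times r$ matrix $H$ by
$$
H_{ij}=\begin{cases}\nu_{ij}/n_i&\text{if the edge }(i,j)\text{ is critical},\\0&\text{otherwise.}\end{cases}
$$

**Theorem 2.** *Under Assumption 1, $\gamma$ equals the largest mean of a cycle. If $\gamma=0$, then $\Delta\equiv0$. If $\gamma>0$, then $1\le\nu_{ij}<\infty$ on every critical edge, and for some $\lambda<1$*
$$
\Delta(p)=\big(K+O(\lambda^p)\big)\,\gamma^p,\qquad K=\rho(H)>0. \tag{8}
$$

**Proof.** Take a sequence $p\to\infty$ along which $f_p\to f$, and put $\beta_i=f(v_i)$.

**Step 1. The value of $\gamma$.** Now $E_jy=(v_j^*,y)v_j$, so (6) and (7) give
$$
\gamma\beta_i=\max_{u\in\mathcal X_i}f(A_uv_i)=\max_jq_{ij}\beta_j. \tag{9}
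$$
Multiplying the inequalities $q_{ij}\beta_j\le\gamma\beta_i$ along a cycle shows that its mean is at most $\gamma$. Call an edge *tight* if $q_{ij}\beta_j=\gamma\beta_i$. Every vertex has an outgoing tight edge. So there is a cycle of tight edges, and its mean is $\gamma$.

If $\gamma=0$, then $A_uv_i=0$ for all exits $u$. Applying (5) at $v_i$ with the cut $\{\pi_i\}\cup\mathcal X_i$ gives $\Delta(p)=0$ for all $p$.

Let $\gamma>0$ from now on. Then the critical edges are exactly the edges of the cycles that consist of tight edges.

**Step 2. The optimal transitions.** Let $\mathcal T_i$ be the set of infinite words $\tau$ that begin with an exit from $\pi_i$ and satisfy $f(A_{\tau[n]}v_i)\ge\gamma\beta_i$ for all $n$. This set is compact. It is nonempty by (9) and the Barabanov property.

The sequence $f(A_{\tau[n]}v_i)$ is non-increasing, and for a transition to $j$ it tends to $q(\tau)\beta_j\le\gamma\beta_i$. Together with Lemma 3(a), this shows that $\mathcal T_i$ consists exactly of the transitions of weight $q_{ij}$ along the tight edges $(i,j)$.

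Let $\tau=w\pi_j^\infty\in\mathcal T_i$. For some $\sigma<1$,
$$
\Pi_j^tA_wv_i=\pm q_{ij}v_j+O(\sigma^t),\qquad t\to\infty. \tag{10}
$$
Hence, by (9), for every $u\in\mathcal X_j$,
$$
f(A_u\Pi_j^tA_wv_i)\le q_{ij}\gamma\beta_j+o(1)=\gamma^2\beta_i+o(1). \tag{11}
$$
Since $\gamma<1$, a word that follows $\tau$ long enough and then deviates from it does not belong to $\mathcal T_i$. So every point of the compact set $\mathcal T_i$ is isolated, and $\mathcal T_i$ is finite.

Call a finite word *bad* if it begins with an exit from $\pi_i$ but is not a prefix of an element of $\mathcal T_i$. We claim that there is $\vartheta<1$ such that
$$
f(A_wv_i)\le\vartheta\gamma\beta_i\qquad\text{for all bad words }w. \tag{12}
$$
Every bad word satisfies $f(A_wv_i)<\gamma\beta_i$, since otherwise the Barabanov property would extend it to an element of $\mathcal T_i$. It suffices to prove (12) for bad words with no shorter bad prefix. Each of these is either an exit, or a prefix of some $\tau\in\mathcal T_i$ followed by a deviating letter. By (11), all but finitely many of them satisfy $f(A_wv_i)\le\frac{1+\gamma}2\gamma\beta_i$. This proves (12).

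In particular, a transition outside $\mathcal T_i$ has $q(\tau)\beta_j\le\vartheta\gamma\beta_i$. So on a tight edge the supremum $q_{ij}$ is attained, and $1\le\nu_{ij}<\infty$.

**Step 3. The constant $K$.** Write each $\tau\in\mathcal T_i$ as $w_\tau\pi_j^\infty$. Choose $w_\tau$ so long that it contains the initial exit and is not a prefix of any other element of $\mathcal T_i$. Put $t=\lceil p\rceil$, and mark the word $\pi_i$ and the words $w_\tau\pi_j^t$. No marked word is a prefix of another.

Complete the marked words to a cut by adding all words $wb$ such that $w$ is a proper prefix of a marked word and $wb$ is not a prefix of any marked word. There are $O(p)$ added words, and all of them are bad.

We apply (5) to this cut and to $x=v_i$. Put $F_i=f_p(v_i)^p$, and let $\varepsilon_p$ stand for any quantity that is $O(\lambda^p)$ with some $\lambda<1$. The terms are estimated as follows.

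* By Lemma 3(b), $1-e^{-n_i\Delta}=n_i\Delta\,(1+\varepsilon_p)$, and $e^{-|w|\Delta}=1+\varepsilon_p$ for all words $w$ of the cut.
* By (10) and Lemma 1, $f_p(\Pi_j^tA_{w_\tau}v_i)^p=q_{ij}^pF_j\,(1+O(\sigma^p))^p=q_{ij}^pF_j\,(1+\varepsilon_p)$.
* By (12) and the uniform convergence $f_p/f\to1$, the bad words contribute at most $O(p)(\vartheta+o(1))^p\gamma^pF_i=\varepsilon_p\gamma^pF_i$.

Therefore
$$
n_i\Delta F_i=(1+\varepsilon_p)\sum_{j:\ (i,j)\text{ tight}}\nu_{ij}q_{ij}^pF_j+\varepsilon_p\gamma^pF_i .
$$
Let $\widetilde H$ have entries $\nu_{ij}/n_i$ on the tight edges and zeros elsewhere, and let $g_i=F_i/\beta_i^p>0$. On a tight edge $q_{ij}=\gamma\beta_i/\beta_j$, so
$$
\frac{(\widetilde Hg)_i}{g_i}=(1+\varepsilon_p)\frac{\Delta(p)}{\gamma^p}+\varepsilon_p,\qquad i=1,\dots,r. \tag{13}
$$
By the Collatz–Wielandt inequalities, $\rho(\widetilde H)$ lies between the smallest and the largest of the ratios on the left. Deleting the edges that lie on no cycle does not change the spectrum of a matrix, so $\rho(\widetilde H)=\rho(H)=K$. This number is positive because the critical graph contains a cycle. Hence (8) holds along our sequence.

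Finally, we may start from a sequence that realizes $\limsup_{p\to\infty}|\Delta(p)\gamma^{-p}-K|^{1/p}$ and pass to a subsequence by Lemma 1. This upper limit is therefore less than one, which proves (8). $\square$

**Remark 3.** Let $\gamma>0$, and add the diagonal constraints to (3):
$$
y_0\to\max,\qquad y_i-y_j\le-y_0-\ln q_{ij}\quad(1\le i,j\le r). \tag{14}
$$
Summing along a critical cycle gives $y_0\le-\ln\gamma$. By (9), equality is attained at $y_i=-\ln\beta_i$. So the value of (14) is $-\ln\gamma$.

If the critical graph has an edge that is not a loop, the same argument applies to (3) itself. In that case the optimal value of the program of [GP16] is exactly the exponential rate of convergence of the bound (1).

### 3.4. Which balancing vector is selected

To each strongly connected component of the critical graph corresponds a diagonal block of $H$. We call the component *leading* if this block has spectral radius $K$.

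**Theorem 3.** *Let Assumption 1 hold and let $\gamma>0$. Every limit point of the bodies $M_p$ as $p\to\infty$, in the Hausdorff metric, is a polytope $P_\alpha$ with*
$$
\max_i\alpha_iq_{ij}=\gamma\alpha_j,\qquad j=1,\dots,r. \tag{15}
$$
*In particular, $\alpha$ is admissible and $y_i=\ln\alpha_i$ is an optimal solution of (14).*

*If there is only one leading component, then the bodies $M_p$ converge. In this case, for any vertex $i_0$ of that component,*
$$
\alpha_j=\alpha_{i_0}\max\ \gamma^{-k}q_{i_0i_1}\cdots q_{i_{k-1}i_k}, \tag{16}
$$
*where the maximum is over all paths $i_0\to\dots\to i_k=j$, $k\ge0$.*

**Proof.** We first consider a limit $f$ of the norms $f_p$, in the notation of the previous proof. Take a strongly connected component of the graph of tight edges that no tight edge leaves. Every vertex has an outgoing tight edge, so this is a component of the critical graph. For $i$ in this component, the ratios (13) involve only its own vertices and tend to $K$. By the Collatz–Wielandt inequalities, the component is leading.

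So if there is only one leading component, every vertex $i$ is joined to $i_0$ by a path of tight edges. By (9), $\beta_i/\beta_{i_0}$ is then the largest product of the numbers $q_{kl}/\gamma$ along a path from $i$ to $i_0$.

Now pass to $\mathcal A^*$. It satisfies Assumption 1, with the reversed words, the products $\Pi_i^*$ and the eigenvectors $v_i^*$. It has the same function $\Delta$.

Transitions from $i$ to $j$ correspond bijectively to non-periodic two-sided words $\dots\pi_i\pi_i\,w\,\pi_j\pi_j\dots$, taken up to shift. Reversing these words shows that the matrices $(q_{ij})$ and $(\nu_{ij})$ of $\mathcal A^*$ are the transposes of those of $\mathcal A$. The matrix $H$ of $\mathcal A^*$ is diagonally similar to $H^T$, so the leading components are the same.

Let $h$ be a limit of the support functions of $M_p$, and put $\alpha_i=h(v_i^*)$. For $\mathcal A^*$, relation (9) becomes (15), and (7) becomes
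$$
h(y)=\sup_{i,\,w}\alpha_i|(A_wv_i,y)|.
$$
Since $\gamma<1$, the vector $\alpha$ is admissible. By Theorem A, $P_\alpha$ is a polytope, and $h$ is its support function.

If the leading component is unique, the first part of the proof, applied to $\mathcal A^*$, gives (16). The normalization of $h$ fixes $\alpha_{i_0}$, so there is only one limit point. $\square$

**Example 2.** In Example 1 we have $v_1^*=(1,-\frac14)^T$ and $v_2^*=(2,1)^T$. The row vectors $\ell_1=(v_1^*)^T$ and $\ell_2=(v_2^*)^T/\sqrt8$ satisfy $\ell_iA_i=\ell_i$ and
$$
\ell_1A_2=\tfrac12\ell_1-\tfrac1{\sqrt8}\ell_2,\qquad \ell_2A_1=\tfrac12\ell_2+\tfrac1{\sqrt8}\ell_1 .
$$
Hence $f(x)=\max\{|\ell_1x|,|\ell_2x|\}$ is a Barabanov norm, and $|\ell_jA_wx|\le0.86\,f(x)$ unless $w$ is a power of the letter $j$.

At the point $A_2v_1$ the values of $\ell_1,\ell_2$ are $\frac14,\frac1{\sqrt2}$. At the point $A_1v_2$ they are $-\frac14,\frac1{4\sqrt8}$. It follows that
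$$
q_{12}=2,\qquad q_{21}=\tfrac14,\qquad \nu_{12}=\nu_{21}=1,\qquad q_{11},\,q_{22}<2^{-1/2}.
$$
Thus $\Delta(p)\sim2^{-p/2}$. The bodies $M_p$ converge to a multiple of the rhombus with $t=2\sqrt2$, which is the solution of (3).

## 4. A family with no limit polytope

With two leading components, the choice of the polytope can depend on terms far smaller than those in (8), and these terms can oscillate.

The same oscillation affects the equilibrium states. By a theorem of Feng and Käenmäki [FK], for an irreducible family and each $p>0$ there is a unique shift-invariant probability measure $\mu_p$ on infinite words such that
$$
C_p^{-1}e^{-|w|\Delta(p)}\|A_w\|^p\le\mu_p[w]\le C_p\,e^{-|w|\Delta(p)}\|A_w\|^p \tag{17}
$$
for all cylinders $[w]$, with some constant $C_p$. This measure is ergodic and is called the *equilibrium state*.

For locally constant scalar potentials, the equilibrium states always converge at zero temperature [Br]. For Lipschitz potentials they may diverge [CH]. We know of no earlier example of divergence for a finite family of matrices.

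**Theorem 4.** *There is a family of five rational $4\times4$ matrices, satisfying Assumption 1 with $r=2$, for which neither the bodies $M_p$ nor the measures $\mu_p$ converge as $p\to\infty$.*

**Proof.** Let $s=\frac19$ and
$$
J=\begin{pmatrix}1&0\\0&s^3\end{pmatrix},\qquad R_c=\frac12\begin{pmatrix}1&-c\\1&-c\end{pmatrix}.
$$
On $\mathbb R^2\oplus\mathbb R^2$ put
$$
A_1=J\oplus0,\quad A_2=0\oplus J,\quad A_3=R_s\oplus R_1,\quad A_4=R_s\oplus R_{s^2},\quad A_5=\frac14\begin{pmatrix}0&R_0\\R_0&0\end{pmatrix}.
$$
We show that the norms $f_p$ and the numbers $\mu_p[1]$ diverge. The adjoint family is then the required one: its bodies have support functions $f_p$, and its equilibrium states are the time reversals of $\mu_p$.

**Step 1. The assumptions.** Let $\xi_1=(1,1,0,0)^T$ and $\xi_2=(0,0,1,1)^T$. If the $i$-th component of $x\in\mathbb R^2\oplus\mathbb R^2$ is nonzero, then $A_3A_ix$ or $A_3A_i^2x$ is a nonzero multiple of $\xi_i$. Since $A_5\xi_i=\frac18\xi_{3-i}$, any nonzero invariant subspace contains the basis $\xi_1,A_1\xi_1,\xi_2,A_2\xi_2$. So the family is irreducible.

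Take the norm $\max\{|t_1|,|t_1-t_2|\}$ on each summand, and the maximum of the two on $\mathbb R^4$. In this norm $A_1,A_2$ have norm $1$, the matrices $A_3,A_4$ have norm at most $\frac12$, and $A_5$ has norm at most $\frac18$. Also $A_1A_2=A_2A_1=0$. Hence $A_1$ and $A_2$ are dominant, and Assumption 1 holds.

Take $v_1=(1,0,0,0)^T$ and $v_2=(0,0,1,0)^T$. The same bounds give $q_{12},q_{21}\le\frac18$ and $q_{ii}=\frac12$. The latter weight is attained only by the transitions $3\,i^\infty$ and $4\,i^\infty$. By Theorem 2,
$$
\Delta(p)\sim2\cdot2^{-p}.
$$

**Step 2. The norms.** Put $z=e^{-\Delta(p)}$, $F_i=f_p(\xi_i)^p$ and $\phi_k=(1-s^k)^p$. Apply (5) at $\xi_i$ to the cut consisting of $i^L$ and the words $i^lb$ with $l<L$ and $b\ne i$. Letting $L\to\infty$ gives
$$
F_i=S_iF_i+\eta F_{3-i},\qquad \eta=\frac{8^{-p}z}{1-z}\sim\frac{4^{-p}}2,
$$
where
$$
S_1=2^{-p}\sum_{l\ge0}2z^{l+1}\phi_{3l+1},\qquad S_2=2^{-p}\sum_{l\ge0}z^{l+1}(\phi_{3l}+\phi_{3l+2}).
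$$
Let $\kappa=F_2/F_1$ and $\delta_k=\phi_{k+1}-\phi_k$. Then $1-S_1=\eta\kappa$ and $1-S_2=\eta/\kappa$, so
$$
\kappa-\frac1\kappa=(2+o(1))\,2^p\,\Phi(p),\qquad \Phi(p)=\sum_{l\ge0}z^{l+1}(\delta_{3l+1}-\delta_{3l}). \tag{18}
$$
The numbers $\delta_k$ are nonnegative and have sum one. Hence $|\Phi|\le1$ and $\kappa^{\pm1}=O(2^p)$.

Take $p=2\cdot9^k$. Then $\phi_k\le e^{-2}$ and $\phi_{k+1}\ge\frac79$, so $\delta_k>0.64$. Also $z^{k+1}\to1$. Thus, for large $k$, we have $\Phi(p)>\frac15$ if $k\equiv1\pmod 3$, and $\Phi(p)<-\frac15$ if $k\equiv0\pmod 3$. By (18), the ratio
$$
f_p(\xi_2)/f_p(\xi_1)=\kappa^{1/p}
$$
tends to $2$ along the first sequence and to $\frac12$ along the second.

**Step 3. The measures.** By (4), the formula $\mathbb P[w]=z^{|w|}f_p(A_w\xi_1)^p/F_1$ defines a probability measure on infinite words. By (17), it is absolutely continuous with respect to the ergodic measure $\mu_p$. So each letter $b$ has frequency $\mu_p[b]$ for $\mathbb P$-almost every word.

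Under $\mathbb P$, the word is a sequence of blocks $i^lb$ with $b\in\{3,4,5\}$. The *type* $i$ of a block indicates that it starts at a multiple of $\xi_i$, and the distribution of the block depends only on its type. The types form a two-state Markov chain. It leaves state $1$ with probability $\eta\kappa$ and state $2$ with probability $\eta/\kappa$. Hence blocks of type $2$ are $\kappa^2$ times as frequent as blocks of type $1$.

For either type, the exponent $l$ has probability $(2+o(1))\,2^{-p}z^{l+1}$, uniformly for $l\ge p$. So its mean is asymptotic to $2\cdot2^{-p}\Delta^{-2}\sim1/\Delta$, which tends to infinity. By the law of large numbers,
$$
\mu_p[1]+\mu_p[2]\to1,\qquad \mu_p[2]/\mu_p[1]\sim\kappa^2 .
$$
Thus $\mu_p[1]$ tends to $0$ along the first sequence of Step 2 and to $1$ along the second. $\square$

## 5. Applications: the $L_p$-regularity of Daubechies wavelets

Let $\psi_N$, $N\ge2$, be the Daubechies wavelet of order $N$. Let $B_0,B_1$ be its $(N-1)\times(N-1)$ transition matrices, as in [GP16, Section 6]. Denote by $s_p$ the Hölder exponent of $\psi_N$ in $L_p$, and by $s_\infty$ its usual Hölder exponent. It is known that $s_p=N-\log_2\rho_p(B_0,B_1)$; see [NPS]. By (1),
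$$
s_p=s_\infty+\frac1p-\frac{\Delta(p)}{p\ln2}.
$$
So $\Delta$ measures the loss in the embedding inequality $s_\infty\ge s_p-\frac1p$.

**Corollary 1.** *This loss is exponentially small as $p\to\infty$ if and only if $\{B_0,B_1\}$ has dominant products. If these products have unique simple leading eigenvalues, then*
$$
s_p=s_\infty+\frac1p-\big(K_N+O(\lambda^p)\big)\frac{\gamma_N^{\,p}}{p\ln2}
$$
*for some $0\le\gamma_N<1$, $K_N>0$ and $\lambda<1$.*

**Proof.** The first statement is Theorem 1. The second is Theorem 2 if the pair is irreducible. Otherwise apply Theorem 2 to the irreducible diagonal blocks with the largest joint spectral radius and take the maximum, as in the Appendix. $\square$

According to the computations reported in [GP16] for $N\le20$ and in [M] for $N\le42$, the algorithm terminates for these orders. This gives the hypothesis of the second statement. We have not repeated those computations.

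**The case $N=3$.** Here $B_0$ is dominant [GP16], and $\rho=\frac12\big(1+\sqrt{10}+\sqrt{5+2\sqrt{10}}\big)$. After division by $\rho$, the matrices are
$$
B_0=\begin{pmatrix}1&0\\b&a\end{pmatrix},\qquad B_1=\begin{pmatrix}a&1\\0&b\end{pmatrix},
$$
where
$$
a=\frac{1-\sqrt{10}}\rho=-0.57450\ldots,\qquad b=\frac{1+\sqrt{10}}\rho-1=0.10588\ldots
$$
They have no common eigenvector. The leading eigenvector of $B_0$ is $v=(1,\frac b{1-a})^T$, and the corresponding left eigenvector is $\ell_0=(1,0)$. Put $\ell_1=\ell_0B_1$ and $\ell_2=\ell_1B_0$. Then
$$
\begin{aligned}
\ell_1B_1&=(a+b)\,\ell_1-ab\,\ell_0,\\
\ell_2B_0&=a^2\ell_1+(a+b+ab-a^3)\,\ell_0,\\
\ell_2B_1&=(a+b+ab)\,\ell_1-a^2b\,\ell_0 .
\end{aligned}
$$
In each line the moduli of the coefficients have sum less than $0.7$. Hence $f(x)=\max_k|\ell_kx|$ is a norm that neither matrix increases. If $w$ contains the letter $1$, then $\ell_0B_w$ equals $\ell_1$ or $\ell_2$, or is bounded in modulus by $0.7f$.

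The weights of the transitions are the numbers $|\ell_0B_wx|$ with $x=B_1v$. We have $|\ell_0x|=0.50725\ldots$, while $|\ell_1x|$ and $|\ell_2x|$ are less than $0.3$. So $1\,0^\infty$ is the only transition of maximal weight. Thus $K_3=1$ and
$$
s_p(\psi_3)=3-\log_2\rho+\frac1p-\big(1+O(\lambda^p)\big)\frac{\gamma_3^{\,p}}{p\ln2},\qquad
\gamma_3=\Big|a+\frac b{1-a}\Big|=0.50725\ldots
$$

## Appendix. Proof of Theorem 1

**Reduction to irreducible families.** Put the matrices in a common block triangular form with irreducible diagonal blocks. Each of the numbers $\rho$, $\rho_p$ and $\rho(A_w)$ is the maximum of the corresponding numbers for the blocks; for $\rho_p$ see [P97, FK].

A block with joint spectral radius $\rho'<1$ does not affect $\Delta(p)$ for large $p$, and all its nonempty products have spectral radius at most $\rho'$. So for large $p$ the function $\Delta$ is the maximum of the functions $\Delta$ of the blocks with joint spectral radius one. By (D), $\mathcal A$ has dominant products if and only if each of those blocks does. We may therefore assume that $\mathcal A$ is irreducible.

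If it has dominant products, the theorem follows from Lemma 4. Suppose that (D) fails. We will prove that for every $k$ there is $c_k>0$ such that
$$
\#\{w:\ |w|=n,\ \|A_w\|\ge\tfrac12\}\ \ge\ c_kn^k\qquad\text{for all large }n. \tag{19}
$$
The idea is to find a trajectory on which one can wait at no cost, and a detour from it that costs arbitrarily little.

**A recurrent trajectory.** Extend the norm to $\mathbb C^d$ by $\|z\|=\max_{t}\|\operatorname{Re}(e^{it}z)\|$. This does not change the operator norms of real matrices. On pairs of a vector and an infinite word, define the continuous map
$$
T(z,\,b_1b_2\dots)=(A_{b_1}z,\,b_2b_3\dots).
$$
For $j\ge2$, let $Y_j$ be the set of pairs $(z,w^\infty)$ such that $w$ is simple, $|w|\ge j$, and $z$ is a unit eigenvector of $A_w$ with an eigenvalue of modulus at least $1-1/j$. These sets decrease, and they are nonempty because (D) fails. So $Y=\bigcap_j\overline{Y_j}$ is nonempty and compact.

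If $(z,w^\infty)\in Y_j$ and $b$ is the first letter of $w$, then $1-1/j\le\|A_bz\|\le1$. After this vector is normalized, the pair $T(z,w^\infty)$ lies in $Y_j$ again. Hence $T(Y)\subset Y$.

By Birkhoff's recurrence theorem, $Y$ contains a point $(y,\omega)$ that returns to each of its neighbourhoods with bounded gaps. Since its orbit stays in $Y$, we have $\|A_{\omega[t]}y\|=1$ for all $t$.

**A cheap detour.** Put $\varepsilon=1/(4k)$. We claim that there are a word $u$ that is not a prefix of $\omega$ and a number $\zeta$ with $|\zeta|=1$ such that
$$
\|A_uy-\zeta y\|\le\varepsilon. \tag{20}
$$
Take $(z_j,w_j^\infty)\in Y_j$ converging to $(y,\omega)$, and let $A_{w_j}z_j=\zeta_jz_j$. Distinct simple words have distinct infinite powers, so $w_j^\infty\ne\omega$ for large $j$. Let $l=l(j)\ge0$ be the largest integer such that $w_j^l$ is a prefix of $\omega$. Then
$$
|\zeta_j|^l=\|A_{w_j}^lz_j\|\ge1-\|z_j-y\|,
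$$
and therefore $|\zeta_j|^{l+1}\to1$. The word $u=w_j^{l+1}$ is not a prefix of $\omega$, and
$$
\|A_uy-\zeta_j^{l+1}y\|\le2\|z_j-y\|\to0 .
$$
A large $j$ gives (20).

**Counting words.** Let $S$ be the set of $t\ge0$ such that $\|A_{\omega[t]}y-y\|\le\varepsilon$ and the $|u|$ letters of $\omega$ following $\omega[t]$ repeat its first $|u|$ letters. By the choice of $(y,\omega)$, the set $S$ has bounded gaps. For $n\ge2k|u|$ consider the words
$$
w=\omega[t_1]\,u\,\omega[t_2]\,u\,\dots\,\omega[t_k]\,u\,\omega[t],\qquad t_1,\dots,t_k\in S\cap\Big[0,\frac n{2k}\Big],
$$
where $t$ is chosen so that $|w|=n$. For large $n$ there are at least $c_kn^k$ choices of $(t_1,\dots,t_k)$.

Different choices give different words. Indeed, let $h$ be the first position at which $u$ differs from $\omega$. Then $w$ first differs from $\omega$ at position $t_1+h$. This determines $t_1$. After removing the prefix $\omega[t_1]u$, we find $t_2$ in the same way, and so on.

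All products have norm at most one. So the first $2k$ pieces of $w$ take $y$ to a point within $2k\varepsilon=\frac12$ of $\zeta^ky$. The last piece preserves the norm of $\zeta^ky$. Hence $\|A_wy\|\ge\frac12$, which proves (19).

**Conclusion.** Apply (5) to the cut of all words of length $n$ and to the vectors of a basis. By Lemma 1, there is $C\ge1$, independent of $n$ and $p$, such that
$$
\sum_{|w|=n}\|A_w\|^p\le C^pe^{n\Delta(p)}.
$$
Together with (19), this gives $e^{n\Delta(p)}\ge c_kn^k(2C)^{-p}$ for all large $n$. For large $p$, choose
$$
n=\Big\lceil\big(e\,(2C)^p/c_k\big)^{1/k}\Big\rceil .
$$
Then $\Delta(p)\ge1/n$, and hence $\liminf_{p\to\infty}\Delta(p)^{1/p}\ge(2C)^{-1/k}$. Since $k$ is arbitrary and $\Delta(p)\le\ln m$, we obtain $\Delta(p)^{1/p}\to1$. $\square$
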